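\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newcommand{\bR}{{\mathbb R}}
\def\red{\hfill $\lhd$}

\begin{document}
\title{A Direct Proof of Stabilization by\\ Krasovskii Passivity Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Kawano, Kosaraju, and Scherpen on the dynamic control of Krasovskii passive systems. The theorem asserts passivity of the closed loop, local convergence to an invariant set if the shaped storage function is locally positive definite, and local asymptotic stability if, in addition, the damping gain is positive definite and the extended system is detectable. The proof consists of one power balance and one application of the Arzel\`a--Ascoli theorem, and the vector field only has to be continuous. Convergence is proved on a sublevel neighborhood. An example shows that the original formulation of that part, with a single Euclidean ball, is false.
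\end{abstract}

\section{Introduction}
Passivity based control turns an energy inequality into a stabilizing feedback~\cite{Schaft:00,BIW:91}. In \emph{Krasovskii passivity}~\cite{KKS:19,KKS:21}, the input port is the time derivative of the control, so the resulting controllers are dynamic. The main design result is \cite[Theorem~3.1]{KKS:21}, which concerns a second order controller. A first order version has since been carried over to sampled-data systems~\cite{KMC:23}.

The proof in~\cite{KKS:21} differentiates a storage function and refers elsewhere for three steps: the Hill--Moylan conditions~\cite{HM:76}, LaSalle's invariance principle, and the stabilization argument for detectable passive systems \cite[Corollary~4.2.2]{Schaft:00}. Most of the work lies in the last two. In fact, a local form of the invariance principle is a special case of the theorem (Example~\ref{ex:LaSalle}). Moreover, the closed loop need not be locally Lipschitz (Example~\ref{ex:Lip}), whereas the usual textbook form of the principle assumes that it is~\cite{Khalil:96}. We know of no other proof of the theorem.

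Here we argue from the definitions. The time translates of a bounded solution accumulate on solutions of constant energy, and under the damping and detectability assumptions this constant must be zero. The contributions are as follows:
\begin{itemize}
\item the theorem is proved without citing any result of stability or passivity theory, and without a flow, uniqueness of solutions, or continuous dependence on initial states;
\item the argument also covers the other two controllers of~\cite{KKS:21}, under their respective positivity and detectability assumptions;
\item the neighborhood in the convergence statement is corrected, and a counterexample shows that a correction is necessary.
\end{itemize}

The ingredients are classical. The storage functions are those of~\cite{KKS:21}, and the first step of the proof is the observation behind the Hill--Moylan conditions. Limits of time translates underlie the invariance principle and its extensions~\cite{Krasovskii:63,LaSalle:68,Artstein:76,Balan:05}. The use of detectability along a solution of constant storage is taken from \cite[Theorem~3.2]{BIW:91}. The gain is thus in prerequisites and in total length, and no new principle is claimed. If the three imported results are granted for free, the proof in~\cite{KKS:21} is the shorter one on the page.

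Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:PBC} proves the theorem and its two variants. Section~\ref{sec:Ex} contains the examples, and Section~\ref{sec:con} concludes.

{\it Notation:}
We write $\bR_+:=[0,\infty)$. The relations $P\succ0$ and $P\succeq0$ mean that $P$ is symmetric and, respectively, positive definite or semidefinite; then $|x|_P^2:=x^\top Px$. The Euclidean norm is $|\cdot|$, and $B_r(p)$ is the open ball with center $p$ and radius $r$. A dot on a function of the state denotes its Lie derivative along the system under consideration.

\section{Preliminaries}\label{sec:pre}
\subsection{Krasovskii Passivity and Detectability}
We study a plant $\dot x=f(x,u)$, with $x\in\bR^n$ and $u\in\bR^m$, through its extended system
\begin{align}\label{eq:esys}
\dot x=f(x,u),\quad \dot u=u_K,\quad y_K=h_K(x,u)\in\bR^m.
\end{align}
Throughout, $f$ and $h_K$ are continuous, and $(x^*,u^*)$ is a fixed point of $\bR^n\times\bR^m$ with $f(x^*,u^*)=0$. This includes the class $C^1$ input-affine plants of~\cite{KKS:21}.

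\begin{secdefn}\cite{KKS:21}
A class $C^1$ function $S_K:\bR^n\times\bR^m\to\bR_+$ with $S_K(x^*,u^*)=0$ is a \emph{storage function} for~\eqref{eq:esys} if
\begin{align}\label{eq:KP}
\frac{\partial S_K}{\partial x}f(x,u)+\frac{\partial S_K}{\partial u}u_K\le u_K^\top h_K(x,u)
\end{align}
for every $(x,u,u_K)$. When such a function exists, the plant is \emph{Krasovskii passive} at $(x^*,u^*)$. \red
\end{secdefn}

Given $S_K$ and a gain $K_3\succeq0$, we use the outputs
\begin{align*}
y_1:=\frac{\partial S_K}{\partial x}f(x,u),\qquad y_2:=K_3(u-u^*)+y_K.
\end{align*}

\begin{secdefn}\cite{KKS:21}
The extended system is \emph{detectable} from $(y_1,y_2)$ if each of its solutions on $\bR_+$ with $u_K\equiv0$, $y_1\equiv0$, and $y_2\equiv0$ tends to $(x^*,u^*)$. \red
\end{secdefn}

\subsection{Solutions and Invariant Sets}
Let $F:\bR^N\to\bR^N$ be continuous. Solutions of $\dot z=F(z)$ are taken to be maximal, and they need not be unique. A set is \emph{invariant} if each of its points lies on a solution that is defined on $\bR$ and stays in the set. Under uniqueness this is the usual notion. The largest invariant subset of a set $Z$ is therefore the union of all solutions $\bR\to Z$.

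We use two textbook facts; see \cite[Chapters~I and~II]{Hartman:02}.
\begin{itemize}
\item \emph{Existence.} Every initial state has a solution, and a solution that is bounded in forward time exists for all $t\ge0$.
\item \emph{Arzel\`a--Ascoli.} A uniformly bounded sequence of maps $\bR\to\bR^N$ with a common Lipschitz constant has a subsequence converging uniformly on bounded intervals.
\end{itemize}

\section{Passivity based Dynamic Controllers}\label{sec:PBC}
\subsection{The Second Order Controller}
The following is \cite[Theorem~3.1]{KKS:21}, with the correction explained in Remark~\ref{rem:ball}.

\begin{secthm}\label{thm:main}
Let the plant be Krasovskii passive at $(x^*,u^*)$ with storage function $S_K$. For $K_1\succ0$ and $K_2,K_3\succeq0$, connect~\eqref{eq:esys} to the controller
\begin{align}\label{eq:con}
K_1\dot u_K=\nu_1-K_2u_K-K_3(u-u^*)-y_K,
\end{align}
and put $z:=(x,u,u_K)$ and $z^*:=(x^*,u^*,0)$.
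\begin{itemize}
\item[(a)] The closed loop is passive for the supply rate $\nu_1^\top u_K$; that is, $\dot S\le\nu_1^\top u_K$ for a class $C^1$ function $S\ge0$ with $S(z^*)=0$.
\item[(b)] Let $\nu_1=0$, and assume that, for some $r>0$,
\begin{align}\label{eq:pos}
S_K(x,u)+|u-u^*|_{K_3}^2/2>0
\end{align}
on $B_r(x^*,u^*)\setminus\{(x^*,u^*)\}$. For each $\varepsilon\in(0,r)$, there is an open neighborhood $\Omega\subset B_\varepsilon(z^*)$ of $z^*$ such that every solution starting in $\Omega$ exists for all $t\ge0$, stays in $\Omega$, and converges to the largest invariant subset $M$ of
\begin{align*}
Z:=\{z\in\Omega:\ y_1=0,\ K_2u_K=0\}.
\end{align*}
\item[(c)] If, in addition to the assumptions of (b), $K_2\succ0$ and the extended system is detectable from $(y_1,y_2)$, then $z^*$ is an asymptotically stable equilibrium.
\end{itemize}
\end{secthm}

\begin{IEEEproof}
(a) The right side of~\eqref{eq:KP} minus the left side is a nonnegative affine function of $u_K\in\bR^m$. Hence it is constant, equal to its value $-y_1$ at $u_K=0$. That is,
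\begin{align}\label{eq:slack}
\dot S_K=y_1+u_K^\top y_K,\qquad y_1\le0.
\end{align}
Let $S:=S_K+|u-u^*|_{K_3}^2/2+|u_K|_{K_1}^2/2$. Multiplying~\eqref{eq:con} by $u_K^\top$ and using~\eqref{eq:slack} gives
\begin{align}\label{eq:balance}
\dot S=y_1-|u_K|_{K_2}^2+\nu_1^\top u_K\le\nu_1^\top u_K.
\end{align}

(b) Write the closed loop as $\dot z=F(z)$, with $F$ continuous. By~\eqref{eq:balance}, $\dot S\le0$, with equality exactly where $y_1=0$ and $K_2u_K=0$. By~\eqref{eq:pos} and $K_1\succ0$, the function $S$ is positive on $B_r(z^*)\setminus\{z^*\}$. Set
\begin{align*}
\mu:=\min_{|z-z^*|=\varepsilon}S(z)>0,\quad
\Omega:=\{z\in B_\varepsilon(z^*):S(z)<\mu\}.
\end{align*}
Along a solution $z(\cdot)$ starting in $\Omega$, $S$ is nonincreasing and less than $\mu$, so the solution never meets the sphere $|z-z^*|=\varepsilon$. Thus it stays in $\Omega$ and exists for all $t\ge0$, and $S(z(t))$ has a limit $c<\mu$.

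Take any sequence $t_k\to\infty$ and put $z_k(s):=z(t_k+s)$, where $z(t):=z(0)$ for $t<0$. Since $\Omega$ and $F(\Omega)$ are bounded, Arzel\`a--Ascoli applies. Along a subsequence, $z_k\to\zeta$ uniformly on bounded intervals. Fix $s\in\bR$ and let $k\to\infty$ in
\begin{align*}
z_k(s)=z_k(0)+\int_0^sF(z_k(\tau))\,d\tau\qquad(t_k\ge|s|)
\end{align*}
and in $S(z_k(s))$. We find that $\zeta$ is a solution on $\bR$, with values in the closure of $B_\varepsilon(z^*)$, and that $S(\zeta(s))\equiv c$. As $c<\mu$, it lies in $\Omega$. As $\dot S=0$ along it, it lies in $Z$, and hence in $M$. So every sequence $t_k\to\infty$ has a subsequence with $z(t_k)\to\zeta(0)\in M$. This gives $\operatorname{dist}(z(t),M)\to0$.

(c) Since $\varepsilon$ is arbitrary in (b), solutions starting at $z^*$ are constant, and $z^*$ is a stable equilibrium. Let $\zeta:\bR\to Z$ be a solution. Along it, $y_1\equiv0$ and, as $K_2\succ0$, $u_K\equiv0$. Then~\eqref{eq:con} gives $y_2\equiv0$, so $\zeta(s)\to z^*$ as $s\to\infty$ by detectability. But $S$ is constant along $\zeta$, so $S(\zeta(s))\equiv S(z^*)=0$ and $\zeta\equiv z^*$. Therefore $M=\{z^*\}$, and (b) completes the proof.
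\end{IEEEproof}

\begin{secrem}\label{rem:ball}
In \cite[Theorem~3.1(b)]{KKS:21}, one ball $B_{\bar r}(z^*)$ takes the place of $\Omega$, both as the set of initial states and in the definition of $Z$. Example~\ref{ex:ball} shows that this is false in general. The statement with balls is true if two radii are allowed. For any $B_{\bar r}(z^*)\subset\Omega$, solutions starting in $B_{\bar r}(z^*)$ converge to $M$, and hence to the largest invariant subset of
\begin{align*}
\{z\in B_\varepsilon(z^*):y_1=0,\ K_2u_K=0\}.
\end{align*}
Under the assumptions of (c), the single ball statement also holds, since $M=\{z^*\}$. Parts (a) and (c) need no correction. Neighborhoods other than balls are also used, for the first order controller, in \cite[Theorem~6]{KKS:19} and \cite[Proposition~2.4]{KMC:23}. \red
\end{secrem}

\subsection{First Order and Shifted Passivity based Controllers}
The proof of (b) uses only that $F$ is continuous, that $S$ is locally positive definite with $\dot S\le0$, and that $Z=\{z\in\Omega:\dot S=0\}$. The proof of (c) uses, in addition, only that every solution $\bR\to Z$ tends to $z^*$. Checking these facts yields \cite[Corollary~3.2 and Theorem~3.3]{KKS:21}, with the same correction.

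\begin{seccor}
Let the plant be Krasovskii passive at $(x^*,u^*)$, and replace~\eqref{eq:con} by $K_2u_K=\nu_1-y_2$, where $K_2\succ0$ and $K_3\succeq0$. Then statements (a)--(c) of Theorem~\ref{thm:main} hold with $z=(x,u)$, $z^*=(x^*,u^*)$, and
\begin{align*}
Z=\{z\in\Omega:y_1=0,\ y_2=0\}.
\end{align*}
\end{seccor}
\begin{IEEEproof}
For $S:=S_K+|u-u^*|_{K_3}^2/2$, \eqref{eq:slack} gives $\dot S=y_1+u_K^\top y_2$, which is again~\eqref{eq:balance}. If $\nu_1=0$, then $u_K=0$ exactly when $y_2=0$. So $Z$ is the zero set of $\dot S$ in $\Omega$, and detectability applies to every solution in $Z$.
\end{IEEEproof}

\begin{seccor}
Let the plant be Krasovskii passive at $(x^*,u^*)$, with $f(x,u)=g_0(x)+g(x)u$. Define
\begin{align*}
y:=\left(\frac{\partial S_K(x,u^*)}{\partial x}g(x)\right)^{\!\top},\qquad y_3:=y_1(x,u^*).
\end{align*}
For $K_4\succ0$ and $K_5,K_6,K_7\succeq0$, apply the controller
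\begin{align*}
u=u^*-K_5y+K_6v,\qquad K_4\dot v=\nu_2-K_6y-K_7v,
\end{align*}
and put $z:=(x,v)$ and $z^*:=(x^*,0)$.
\begin{itemize}
\item[(a)] The closed loop is passive for the supply rate $\nu_2^\top v$.
\item[(b)] If $\nu_2=0$ and $S_K(x,u^*)>0$ on $B_r(x^*)\setminus\{x^*\}$ for some $r>0$, then the conclusion of Theorem~\ref{thm:main}(b) holds with
\begin{align*}
Z=\{z\in\Omega:K_5y=0,\ y_3=0,\ K_7v=0\}.
\end{align*}
\item[(c)] If, in addition, $K_5,K_7\succ0$ and each solution of the plant on $\bR_+$ with $u\equiv u^*$, $y\equiv0$, and $y_3\equiv0$ tends to $x^*$, then $z^*$ is asymptotically stable.
\end{itemize}
\end{seccor}
\begin{IEEEproof}
Since $f(x,u)=f(x,u^*)+g(x)(u-u^*)$, the derivative of $S_K(x,u^*)$ is $y_3+y^\top(u-u^*)$, where $y_3\le0$ by~\eqref{eq:slack}. Hence $S:=S_K(x,u^*)+|v|_{K_4}^2/2$ satisfies
\begin{align*}
\dot S=y_3-|y|_{K_5}^2-|v|_{K_7}^2+\nu_2^\top v.
\end{align*}
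This gives (a) and the facts needed for (b). If $K_5,K_7\succ0$, then $y$, $y_3$, and $v$ vanish on $Z$, so $u=u^*$ there. By the assumption in (c), every solution $\bR\to Z$ tends to $z^*$.
\end{IEEEproof}

\section{Examples}\label{sec:Ex}
In this section, $m=1$, $(x^*,u^*)=(0,0)$, $K_1=K_2=K_3=1$, and $\nu_1=0$. None of the examples is used in the proofs above.

\begin{secex}\label{ex:LaSalle}
Let $g_0$ be a class $C^1$ vector field with $g_0(0)=0$. Let $W:\bR^n\to\bR_+$ be of class $C^1$ and locally positive definite at $0$, with $(\partial W/\partial x)g_0\le0$ on $\bR^n$. Then~\eqref{eq:KP} and~\eqref{eq:pos} hold for $f=g_0$, $S_K=W$, and $h_K=0$. Each solution of $\dot x=g_0(x)$, together with $u=u_K=0$, solves the closed loop. Theorem~\ref{thm:main}(b) therefore implies that solutions of $\dot x=g_0(x)$ starting near $0$ converge to the largest invariant subset of $\{\dot W=0\}$. Any self-contained proof of the theorem thus proves this form of the invariance principle along the way. \red
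\end{secex}

\begin{secex}\label{ex:ball}
In Example~\ref{ex:LaSalle}, take $g_0(x)=(x_2,-4x_1)$ and $W(x)=2x_1^2+x_2^2/2$, so that $\dot W=0$. Given any $\bar r>0$, the closed-loop solution
\begin{align*}
x_1=\tfrac34\bar r\cos2t,\quad x_2=-\tfrac32\bar r\sin2t,\quad u=u_K=0
\end{align*}
starts in $B_{\bar r}(0)$. At each time $t=\pi/4+k\pi/2$, $k=0,1,\dots$, its distance from this ball is $\bar r/2$. Hence it converges to no subset of $B_{\bar r}(0)$, whatever the value of $\bar r$. \red
\end{secex}

\begin{secex}\label{ex:Lip}
Take $n=1$, $f=-x$, $S_K=x^2/2+|u|^{3/2}$, and $h_K=\frac32\operatorname{sgn}(u)|u|^{1/2}$. Then~\eqref{eq:KP} and~\eqref{eq:pos} hold. The outputs $y_1=-x^2$ and $y_2=u+h_K$ vanish together only at the origin, so the extended system is detectable. Theorem~\ref{thm:main}(c) gives asymptotic stability, although the closed-loop vector field is not Lipschitz in any neighborhood of the equilibrium. \red
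\end{secex}

\section{Conclusion}\label{sec:con}
We have derived the main theorem of Krasovskii passivity based control from a power balance and a single limit of time translates. Beyond calculus, the proof relies only on the existence of solutions and the Arzel\`a--Ascoli theorem. The passivity and asymptotic stability statements of~\cite{KKS:21} hold under their original assumptions. Its convergence statements hold once the ball is replaced by a sublevel neighborhood of the closed-loop storage function.

\end{document}
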